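# A Fixed-Point Proof of Convergence for Indirect Adaptive Asynchronous Value Iteration

Claude

*Autonomous unpublished manuscript*

## Abstract

An indirect reinforcement learning method estimates a model of its environment and applies dynamic programming to the estimate. Gullapalli and Barto (1994) stated the basic convergence theorem for such methods: asynchronous value iteration with a look-up table converges to the optimal value function if the estimated model converges to the true one. This paper proves the theorem in full without estimating the error of any iterate. The entire run of the algorithm is the fixed point of a contraction on the space of sequences that converge to the optimal value function, so it is one of those sequences. The proof needs no boundedness argument, no division of time into rounds, and no convergence theorem for the non-adaptive algorithm. The method is borrowed from the stability theory of difference equations.

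# 1 INTRODUCTION

Value iteration (VI) solves a Markovian Decision Problem (MDP) by repeatedly replacing the value of each state with a one-step look-ahead, or *backup*, computed from a table of values. Asynchronous VI backs up only some of the states at each step. In discounted problems it converges if every state is backed up infinitely often. The classical proof traps the iterates in a shrinking sequence of boxes (Bertsekas & Tsitsiklis, 1989), and Lyapunov arguments are also available (Feyzmahdavian & Johansson, 2021). This freedom in the order of backups allows VI to be interleaved with control (Barto, Bradtke, & Singh, 1993).

Stability theory has another way to prove that a trajectory converges: obtain it as the fixed point of an operator on a space of convergent trajectories. The idea goes back to Perron (1929), and Irwin (1970) used it in his proof of the stable manifold theorem. It has been developed for equations with delays by Burton (2006) and, in discrete time, by Islam and Yankson (2005) and Kalkan (2021), among others. These works are the closest to this paper in method. The contribution here is to apply their idea to adaptive asynchronous VI, with an operator whose required properties can be read off its definition. I know of no earlier proof of the theorem along these lines.

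# 2 MDPS WITH ESTIMATED MODELS

A backup requires the transition probabilities and expected rewards of the MDP. When these are unknown, an *indirect adaptive asynchronous VI* algorithm uses its latest estimates of them. The backup operator then changes at every step, and the table holds a mixture of values computed under different models.

Gullapalli and Barto (1994) compare this table with the optimal value function of the current estimated model. They use boundedness of the iterates, continuity of the optimal value function in the model, and an induction over the updates of each state.[1] Szepesvári and Littman (1999) obtain convergence of model-based learning from a general comparison theorem for random iterations, which also covers Q-learning. In related work, Li and Xie (2021) bound the tracking error for time-varying contractions when the gaps between updates are bounded. Baldan, Gurke, König, and Wittbold (2026) study a dampened asynchronous iteration for approximated non-expansive maps. The proof below uses none of these results.

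# 3 CONVERGENCE OF INDIRECT ADAPTIVE ASYNCHRONOUS VI

The following is the theorem of Gullapalli and Barto (1994), with the convergence condition for the non-adaptive algorithm written out as condition 1.[2] Appendix A.1 defines the algorithm.

**Theorem 1** *Consider an infinite-horizon discounted MDP with finitely many states and actions, and an indirect adaptive asynchronous VI algorithm started from any table. Suppose that, with probability one,*

*1) each state is backed up infinitely often,*

*2) each action is executed infinitely often in each state, and*

*3) the estimated transition probabilities and expected rewards stay bounded and tend to the true ones.*

*Then the table converges to the optimal value function with probability one.*

**Proof** See Appendix A.2.

# 4 DISCUSSION

The proof separates the table that the algorithm reads from the table that it writes. Replay a run with the same models and the same order of backups, but let the backups read from a prescribed sequence of tables. If the tables read converge to the optimal value function, so do the tables written. Moreover, the map from the sequence read to the sequence written is a contraction. It therefore has a fixed point among the sequences with this limit. At a fixed point the algorithm reads what it writes, so that sequence is the actual run.

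The shortest alternative proof that I know is more direct than those in Section 2. It is the standard argument for a perturbed asynchronous contraction, which I regard as folklore. Starting from the contraction property of a backup, it has three steps:

1. Bound the error of an updated entry by a fraction of the current largest error plus a term measuring model error.
2. Show by induction that the errors stay in a bounded box.
3. Shrink the bound to zero, either over rounds in which every state is updated or by passing to upper limits. Step 2 is needed to make those limits finite.

The present proof starts from the same contraction property and omits this error analysis. Model error is never measured and enters only through continuity of the backup formula. Boundedness of the iterates is a consequence of the proof and needs no separate argument. Asynchrony enters only through the fact that a table entry equals the last value written to it. What remains is two short checks and Banach's fixed-point theorem, which is already the standard tool for solving the Bellman equation and says nothing about asynchrony or estimation.

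No generality is lost. The order of backups and the estimates may depend on the history in any way, and the gaps between updates may be unbounded. The estimates may converge arbitrarily slowly, and the estimated transition probabilities need not be nonnegative or sum to one. The proof does not use condition 2 or the boundedness clause of condition 3. In applications, condition 2 serves to make the estimates converge.

# 5 EXAMPLES

The main example of Gullapalli and Barto (1994) is adaptive real-time dynamic programming, or ARTDP (Barto, Bradtke, & Singh, 1993). At each step it backs up the current state and possibly others. Their corollary follows as before. It is stated here with the exploration requirement explicit.

**Theorem 2** *In a finite discounted MDP, suppose that ARTDP uses empirical transition frequencies and average rewards as its estimates, and that with probability one it executes each action infinitely often in each state. Then it converges to the optimal value function with probability one, from any initial table.*

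**Proof** Condition 2 is assumed. It implies condition 1 because every visited state is backed up. It implies condition 3 by the strong law of large numbers, applied to the successive outcomes of each state-action pair. (A pair that has not yet been tried may be given any fixed estimates.) □

The choice of additional backups plays no part. The conclusion therefore also holds for prioritized sweeping (Moore & Atkeson, 1993), provided the current state is among those backed up.

# 6 CONCLUSIONS

Convergence of indirect adaptive asynchronous VI follows from one application of the contraction principle to whole runs. Like the original theorem, the result concerns discounted problems and look-up tables. A natural question is whether other spaces of sequences give equally short proofs for undiscounted problems, where a backup need not be a contraction in the max norm.

# APPENDIX

## A.1 NOTATION

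1. The states form the set $S=\{1,\dots,n\}$, the actions form a finite set $A$, and the discount factor is $\gamma\in[0,1)$. A table is a vector $v\in\mathbb R^n$, with norm $\|v\|=\max_i|v(i)|$.

2. The true transition probabilities and expected rewards are $p^a(i,j)$ and $r(i,a)$. Their estimates at time $t=1,2,\dots$ are real numbers $\hat p^a_t(i,j)$ and $\hat r_t(i,a)$.

3. The backup operator at time $t$ is
$$
(F_tv)(i)=\max_{a\in A}\Big\{\hat r_t(i,a)+\gamma\sum_{j\in S}\hat p^a_t(i,j)\,v(j)\Big\}. \tag{1}
$$
The same formula with the true parameters defines $F$. The optimal value function $V^*$ satisfies the Bellman equation $FV^*=V^*$.

4. The states backed up at time $t$ form the set $B_t\subseteq S$. From an initial table $V_1$, the algorithm computes
$$
V_{t+1}(i)=\begin{cases}(F_tV_t)(i)&\text{if } i\in B_t,\\ V_t(i)&\text{otherwise.}\end{cases} \tag{2}
$$

5. $X$ is the set of all sequences of tables $U=(U_1,U_2,\dots)$ that converge to $V^*$, with the metric $d(U,U')=\sup_t\|U_t-U'_t\|$. It is nonempty and complete, being a translate of the Banach space $c_0(\mathbb R^n)$ of sequences tending to zero.

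6. A *contraction* is a map $\Phi$ from a metric space into itself such that $d(\Phi U,\Phi U')\le\beta\,d(U,U')$ for all $U,U'$ and some fixed $\beta<1$. *Banach's theorem* states that every contraction of a nonempty complete metric space has a fixed point (Rudin, 1976, Theorem 9.23).

## A.2 PROOF OF THEOREM 1

Fix a sample path on which conditions 1 and 3 hold, so that $B_t$, $F_t$, and $V_t$ are fixed sequences. Choose $\beta\in(\gamma,1)$. Each sum $\sum_j|\hat p^a_t(i,j)|$ tends to $1$. After discarding finitely many steps and renumbering, we may therefore assume that $\gamma\sum_j|\hat p^a_t(i,j)|\le\beta$ for all $t,i,a$. Since $|\max_a x_a-\max_a y_a|\le\max_a|x_a-y_a|$, formula (1) gives the usual inequality
$$
\|F_tu-F_tv\|\le\beta\|u-v\|\qquad\text{for all } t \text{ and all tables } u,v. \tag{3}
$$

For $U\in X$, define the sequence $W=\Phi U$ by letting the backups read from $U$:
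$$
W_1=V_1,\qquad W_{t+1}(i)=\begin{cases}(F_tU_t)(i)&\text{if } i\in B_t,\\ W_t(i)&\text{otherwise.}\end{cases} \tag{4}
$$
Thus $W_t(i)=(F_sU_s)(i)$, where $s$ is the last time before $t$ at which $i\in B_s$. If there is no such time, then $W_t(i)=V_1(i)$. The time $s$ does not depend on $U$.

*$\Phi$ maps $X$ into $X$.* Formula (1) is jointly continuous in the estimates and the table, so $F_sU_s\to FV^*=V^*$ as $s\to\infty$. By condition 1, the last update time $s$ of each state tends to infinity with $t$. Hence $W_t\to V^*$.

*$\Phi$ is a contraction.* Each entry of $\Phi U-\Phi U'$ is either zero or an entry of $F_sU_s-F_sU'_s$ for some $s$. By (3), $d(\Phi U,\Phi U')\le\beta\,d(U,U')$.

By Banach's theorem, some $U\in X$ satisfies $\Phi U=U$. With $W=U$, recursion (4) is the algorithm (2) started from $V_1$. Hence $U_t=V_t$ for all $t$, and since $U\in X$, we have $V_t\to V^*$. □

## Footnotes

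[1] As printed, this induction replaces a max norm by the error at a single state, and inequality (3) of that paper can fail. Take two states that both lead to state 2, one action, zero rewards, $\gamma=1/2$, exact estimates, and $V_1=(1,1)$. Their starting time $T$ may then be taken to be $1$ for every $\epsilon$. Back up only state 1 at times 1 and 2, and both states thereafter. Then $V_3(1)=1/2$, whereas their bound with $k=1$ requires $V_3(1)<1/4+\epsilon/2$. The statement of the theorem is unaffected.

[2] The original statement assumes that the corresponding non-adaptive algorithm converges and that its convergence conditions are met. For discounted asynchronous VI, the condition is that every state be updated infinitely often, and this is the form in which the original proof uses it. Convergence of the non-adaptive algorithm need not be assumed here, since it is the case $F_t=F$ of the proof.
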